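# Projections of linear and semidefinite constraints onto symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conic constraint $Ax-b\in\mathcal K$ can be relaxed by applying a linear map $\mathcal Q$ to both sides. Random projection methods choose $\mathcal Q$ so that the new cone is still of a type that solvers accept. In this paper we determine which cones can be obtained. We show that one symmetric cone can be mapped linearly onto another exactly when an explicit bin packing problem is feasible. For products of real semidefinite cones the result extends to all homogeneous targets, and it gives the smallest linear matrix inequality describing any homogeneous cone. We then allow a restriction to a subspace before projecting, and find exactly which real block sizes produce each symmetric cone. In particular, we obtain the semidefinite extension complexity of every symmetric cone.

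## 1. Introduction

Random projections replace a large optimization problem by a smaller one whose data are linear images of the original data. Equality constraints can be aggregated by any matrix, but a conic constraint requires a map that respects the cone. Poirion, Lourenço and Takeda [22] consider

$$\mathcal K=\mathbb R^m_+\times\mathcal S^{p_1}_+\times\dots\times\mathcal S^{p_l}_+\tag{1}$$

and compare the problems

$$\min\{c^\top x : Ax-b\in\mathcal K\}\qquad\text{and}\qquad\min\{c^\top x:\mathcal Q(Ax-b)\in\mathcal Q(\mathcal K)\}.$$

Their map acts by a non-negative matrix on the orthant and by $M\mapsto TMT^\top$ on each semidefinite block, and the projected problem is posed over a smaller cone of the form (1). They close by proposing an extension to symmetric cones, with second-order cones and large numbers of small blocks in mind.

This raises a structural question, since a linear image of a symmetric cone is usually not symmetric. *Which symmetric cones can occur as $\mathcal Q(\mathcal K)$?* Can a block change its type, and can small blocks be merged into a larger one?

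We answer this for all symmetric $\mathcal K$. Every symmetric cone is a product of simple cones $\mathcal H^q_\beta$, which consist of the positive semidefinite $q\times q$ Hermitian matrices whose off-diagonal entries have $\beta$ real coordinates. Define

$$w_\alpha(q,\beta)=\begin{cases}17&\text{if }(q,\beta)=(3,8)\text{ and }\alpha\in\{1,2,4\},\\ 1+(q-1)\lceil\beta/\alpha\rceil&\text{otherwise.}\end{cases}\tag{2}$$

Regard each factor $\mathcal H^p_\alpha$ of $\mathcal K$ as a bin of capacity $p$, in which a factor $\mathcal H^q_\beta$ of the target has weight $w_\alpha(q,\beta)$. Theorem 10 says that a map onto the target exists if and only if its factors can be packed into these bins.

More generally, the slack $Ax-b$ may be confined to a subspace $L$, for instance by a sparsity pattern. The natural projected cone is then $\mathcal Q(\mathcal K\cap L)$, and different blocks can now cooperate. Theorem 13 says that, for $q\ge2$, the cone $\mathcal H^q_\beta$ arises in this way from (1) if and only if

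$$\sum_{i=1}^l\kappa(p_i)\ge\beta,\qquad\text{where}\quad\kappa(p)=\begin{cases}(p-9)_+&\text{if }(q,\beta)=(3,8),\\ \big\lfloor \tfrac14\,(p-\beta(q-2))_+^2\big\rfloor&\text{otherwise.}\end{cases}\tag{3}$$

Let us place these results among earlier ones. Projections of semidefinite blocks are analysed in [3, 15, 22], and of linear inequalities in [7, 22]. In [19] the equality constraints of a symmetric cone program are projected while the cone is kept. Exact reductions to Jordan subalgebras are studied in [21].

By duality, our first question concerns the size of linear matrix inequalities (LMIs). Homogeneous cones are known to have LMI descriptions [6, 12, 16]. The real description that attains our bound is essentially that of Yamasaki and Nomura [24], who study the minimality of its pieces through the algebra of the cone. Our lower bound applies to the whole description and to arbitrary LMIs. For the unit ball of $\mathbb R^n$, Kummer [17] proved that an LMI needs size at least $n/2$, and size $n$ when $n-1$ is not a power of two.

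Our second question concerns lifts in the sense of Gouveia, Parrilo and Thomas [13]. Fawzi [9] proved that $\mathcal S^3_+$ has no lift with $2\times2$ blocks, and Averkov [1] that $\mathcal S^q_+$ needs a block of size $q$; see also [23]. These results are the case $\beta=1$ of (3). For the complex cone they give the lower bound $q$ on the largest block, and counting dimensions gives about $\sqrt2\,q$ for a single block. The exact values turn out to be $2q-2$ and $2q-1$.

We are not aware of an earlier answer to either question. Two ideas in the proofs are borrowed: bounding the size of a matrix by the rank of a Hessian, as Mignon and Ressayre do [20], and differentiating a semialgebraic factorization at a generic point, as Fawzi does in [10].

Section 2 collects background on symmetric cones. Section 3 shows that a certain kind of LMI cannot be shortened. Section 4 classifies the cones $\mathcal Q(\mathcal K)$, and Section 5 the cones $\mathcal Q(\mathcal K\cap L)$. Table 1 lists our notation.

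| Notation | Meaning |
|---|---|
| $\mathcal S^p$, $\mathcal S^p_+$ | real symmetric matrices, positive semidefinite ones |
| $\mathcal H^q_\beta$ | simple symmetric cone of rank $q$ and Peirce constant $\beta$ |
| $\mathbb F$ | $\mathbb R$, $\mathbb C$ or $\mathbb H$, with scalars acting on the right |
| $\mathcal C^*$, $\mathcal A^\top$, $v^*$ | dual cone, adjoint map, conjugate transpose |
| $\langle\cdot,\cdot\rangle$ | real inner product, summed over all entries |
| $a_+$ | $\max(a,0)$ |

*Table 1: Notation.*

## 2. Symmetric cones

Our cones are closed, convex and pointed, with non-empty interior. A cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *symmetric* if it is also self-dual.

**Definition 1.** A cone $\mathcal C$ is

- an *image* of $\mathcal K$ if $\mathcal C=\mathcal Q(\mathcal K)$ for a linear map $\mathcal Q$;
- a *section* of $\mathcal K$ if $\mathcal C=\mathcal A^{-1}(\mathcal K)$ for a linear map $\mathcal A$;
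- a *shadow* of $\mathcal K$ if $\mathcal C=\mathcal Q(\mathcal K\cap L)$ for a linear map $\mathcal Q$ and a subspace $L$.

We use the following standard facts [2, 8]. The off-diagonal entries of $\mathcal H^q_\beta$ lie in $\mathbb D=\mathbb R^\beta$, and there are four cases.

- For $q=1$ the cone is $\mathbb R_+$, and we put $\beta=1$.
- For $q=2$ any $\beta\ge1$ is allowed. This is the second-order cone $\{x_{11},x_{22}\ge0,\ x_{11}x_{22}\ge|x_{12}|^2\}$ of dimension $\beta+2$. No multiplication on $\mathbb D$ is needed: we read $a\bar a$ as $|a|^2$.
- For $q\ge3$ one can take $\mathbb D=\mathbb R,\mathbb C,\mathbb H$.
- For $q=3$ one can also take the octonions. This gives the exceptional cone $\mathcal H^3_8$.

The trace-one points on extreme rays are the *primitive idempotents*. They form a compact manifold of dimension $\beta(q-1)$. If $v\in\mathbb D^q$ has the entry $1$ in a prescribed position, then $vv^*$ spans an extreme ray, and these rays are dense among all extreme rays.

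Every element has a spectral decomposition, and the determinant is a polynomial vanishing on the boundary. A non-zero face of $\mathcal H^q_\beta$ is a copy of some $\mathcal H^r_\beta$, and it is the orthogonal projection of the cone onto its span. The ranks of mutually orthogonal faces add up to at most $q$. Finally, the four division algebras satisfy

$$|ab|=|a||b|,\qquad\langle ab,c\rangle=\langle b,\bar ac\rangle=\langle a,c\bar b\rangle.\tag{4}$$

**Lemma 2.** *Let $\mathcal K$ be symmetric.*

*(i) If $\mathcal C=\mathcal A^{-1}(\mathcal K)$ and $e\in\operatorname{int}\mathcal C$, then after replacing $\mathcal K$ by a face we may assume that $\mathcal A(e)=I$.*

*(ii) A cone $\mathcal C$ is an image of $\mathcal K$ if and only if $\mathcal C^*$ is a section of $\mathcal K$.*

*Proof.* (i) Let $\mathcal F$ be the face having $\mathcal A(e)$ in its relative interior. For any $x$ and small $\varepsilon$ we have $\mathcal A(e\pm\varepsilon x)\in\mathcal K$, so $\mathcal A(x)\in\operatorname{span}\mathcal F$. Hence $\mathcal C=\mathcal A^{-1}(\mathcal F)$. Now apply an automorphism to each factor of $\mathcal F$.

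(ii) The dual of $\mathcal Q(\mathcal K)$ is $(\mathcal Q^\top)^{-1}(\mathcal K)$. Conversely, let $\mathcal C^*=\mathcal A^{-1}(\mathcal F)$ with $\mathcal A(e)=I$, as in (i). Then $\mathcal A^\top(\mathcal F)$ has dual $\mathcal C^*$. It is closed, because $\langle\mathcal A^\top y,e\rangle=\operatorname{tr}y\ge\|y\|$ on $\mathcal F$. So it equals $\mathcal C$, and $\mathcal F$ is an image of $\mathcal K$. ∎

We also need a variant of the factorization theorem of [13].

**Lemma 3.** *Let $\mathcal K=\prod_i\mathcal S^{p_i}_+$. Let $X\subset\mathcal C$ and $Y\subset\mathcal C^*$ have conic hulls that are dense in $\mathcal C$ and $\mathcal C^*$. Then $\mathcal C$ is a shadow of $\mathcal K$ if and only if there are maps $M:X\to\mathcal K$ and $N:Y\to\mathcal K$ with*

$$\langle x,y\rangle=\sum_i\langle M_i(x),N_i(y)\rangle.$$

*In that case there are such maps that are semialgebraic and defined on all of $\mathcal C$ and $\mathcal C^*$.*

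*Proof.* Let $\mathcal C=\mathcal Q(\mathcal K\cap L)$. Passing to a face, we may assume that $L$ meets $\operatorname{int}\mathcal K$, so that $(\mathcal K\cap L)^*=\mathcal K+L^\perp$. Let $M(x)$ be the point of least norm in $\mathcal K\cap L\cap\mathcal Q^{-1}(x)$. Let $N(y)$ be the point of least norm in $\mathcal K\cap(\mathcal Q^\top y+L^\perp)$. These maps satisfy the identity, and they are semialgebraic by the Tarski–Seidenberg theorem.

Conversely, let $M,N$ be given. Compress block $i$ to the sum of the ranges of the $N_i(y)$. Some finite sum of values of $N$ is then positive definite.

Let $L$ be the space of all $Z$ for which some $x$ satisfies $\langle x,y\rangle=\langle Z,N(y)\rangle$ for all $y\in Y$. This $x$ is unique and linear in $Z$; call it $\mathcal Q(Z)$. Then $X\subset\mathcal Q(\mathcal K\cap L)\subset\mathcal C$. The positive definite sum gives $\|Z\|\le\text{const}\cdot\|\mathcal Q(Z)\|$ on $\mathcal K\cap L$. Hence $\mathcal Q(\mathcal K\cap L)$ is closed and equals $\mathcal C$. ∎

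## 3. Properties of bordered cones

In this section we study LMIs in which the first row of each block consists of variables that occur nowhere else.

**Definition 4.** Let $\mathcal J$ be finite, and consider variables $x=(z,(t_j,u_j)_{j\in\mathcal J})$, where $z$ is a real vector, $t_j\in\mathbb R$ and $u_j\in\mathbb R^{n_j}$ with $n_j\ge0$. Let $\sigma_j(z)\in\mathcal S^{n_j}$ be linear in $z$, with $\sigma_j(z_0)=I$ for a common $z_0$. A cone is *bordered* if it is defined by

$$\phi_j(x)=\begin{pmatrix}t_j&u_j^\top\\u_j&\sigma_j(z)\end{pmatrix}\succeq0\qquad(j\in\mathcal J).$$

We write $e$ for the point with $z=z_0$, $t_j=1$ and $u_j=0$.

Call an $\mathbb F$-subspace of $\mathbb F^{n_j}$ *admissible* if it is invariant under every $\sigma_j(z)$ and contains no non-zero real vector. Let $d_{\mathbb F}(\sigma_j)$ be the least codimension of an admissible subspace. In particular $d_{\mathbb R}(\sigma_j)=n_j$.

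**Proposition 5.** *Let $\mathcal K$ be the product over $i$ of the cones of positive semidefinite $p_i\times p_i$ matrices over $\mathbb F_i$. A bordered cone $\mathcal C$ is a section of $\mathcal K$ if and only if there is an assignment $j\mapsto i(j)$ with*

$$\sum_{j:\,i(j)=i}\big(1+d_{\mathbb F_i}(\sigma_j)\big)\le p_i\qquad\text{for all }i.$$

The proof comes after two lemmas. For $\xi\in\mathbb R^{n_j}$ put

$$\lambda_{j,\xi}(x)=t_j+2\xi^\top u_j+\xi^\top\sigma_j(z)\xi,\qquad L_{j,\xi}=\{x:\ u_j=-\sigma_j(z)\xi,\ \ t_j=\xi^\top\sigma_j(z)\xi\}.$$

Let $e_{j,\xi}\in L_{j,\xi}$ be obtained from $e$ by setting $(t_j,u_j)=(|\xi|^2,-\xi)$.

**Lemma 6.** *Let $\mathcal C$ be bordered.*

*(i) A linear functional that is non-negative on $\mathcal C$ and vanishes at $e_{j,\xi}$ is a multiple of $\lambda_{j,\xi}$.*

*(ii) The cone $\mathcal C$ contains a neighbourhood of $e_{j,\xi}$ in $L_{j,\xi}$.*

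*(iii) If $j\ne j'$, then $L_{j,\xi}+L_{j',\xi'}$ is the whole space.*

*(iv) Suppose that $\mathcal C=\{x:\mathcal A_i(x)\in\mathcal K_i\text{ for all }i\}$ with simple symmetric cones $\mathcal K_i$. Then for each $j$ there is an index $i(j)$ such that $\mathcal A_{i(j)}(e_{j,\xi})$ is singular for every $\xi$.*

*Proof.* Near $e_{j,\xi}$, the cone is given by the single smooth inequality $t_j\ge u_j^\top\sigma_j(z)^{-1}u_j$. Equality holds on $L_{j,\xi}$, which gives (ii). The supporting hyperplane at $e_{j,\xi}$ is unique, and $\lambda_{j,\xi}$ defines one, which gives (i).

For (iii), the coordinate space of $(t_j,u_j)$ is a complement of $L_{j,\xi}$ and is contained in $L_{j',\xi'}$.

For (iv), each $e_{j,\xi}$ is a boundary point, so $\prod_i\det\mathcal A_i(e_{j,\xi})=0$ for all $\xi$. The factors are polynomials in $\xi$, so one of them vanishes identically. ∎

**Lemma 7.** *In Lemma 6(iv), suppose that $\mathcal K_i$ consists of $p\times p$ matrices over $\mathbb F$ and that $\mathcal A_i(e)=I$. Then $\sum_{j:\,i(j)=i}(1+d_{\mathbb F}(\sigma_j))\le p$.*

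*Proof.* Write $\mathcal A=\mathcal A_i$. For $x\in L_{j,\xi}$ and small $\varepsilon$, both matrices $\mathcal A(e_{j,\xi}\pm\varepsilon x)$ are positive semidefinite by Lemma 6(ii). Therefore

$$\ker\mathcal A(e_{j,\xi})\subset\ker\mathcal A(x)\qquad(x\in L_{j,\xi}).\tag{5}$$

Let $Z_j\subset\mathbb F^p$ be the span of the kernels of $\mathcal A(e_{j,\xi})$ over all $\xi$. Take kernel vectors $v,v'$ belonging to $(j,\xi)$ and $(j',\xi')$, with $j\ne j'$. By Lemma 6(iii), $e=x+x'$ with $x\in L_{j,\xi}$ and $x'\in L_{j',\xi'}$. Then (5) gives

$$v^*v'=v^*\mathcal A(x)v'+v^*\mathcal A(x')v'=0.$$

So the spaces $Z_j$ are mutually orthogonal. It remains to show that $\dim Z_j\ge1+d_{\mathbb F}(\sigma_j)$ when $i(j)=i$.

Work near a point $\xi$ at which $\mathcal A(e_{j,\xi})$ has its largest rank. There we can choose a kernel vector $v(\xi)$ smoothly, with $|v(\xi)|^2=\lambda_{j,\xi}(e)$. By Lemma 6(i),

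$$v(\xi)^*\mathcal A(x)v(\xi)=\lambda_{j,\xi}(x)\qquad\text{for all }x.\tag{6}$$

For real $u$, let $b(u)$ be the point with $(t_j,u_j)=(-2\xi^\top u,u)$ and all other coordinates zero. Define two $p\times n_j$ matrices over $\mathbb F$: the Jacobian $D$ of $v$ at $\xi$, and the matrix $G$ with $Gu=\mathcal A(b(u))v(\xi)$ for real $u$.

Differentiate (6) with respect to $\xi$, and then put $x=b(u)$. This gives $\operatorname{Re}(D^*G)=I$. Hence $\ker G$ contains no non-zero real vector.

Next take $x\in L_{j,\xi}$, with first component $z$. Move $\xi$ in a direction $\zeta$, and change only $(t_j,u_j)$ so that $x$ stays in $L_{j,\xi}$. The velocity of $x$ is $-b(\sigma_j(z)\zeta)$. Differentiating $\mathcal A(x)v(\xi)=0$, we obtain

$$\mathcal A(x)D=G\,\sigma_j(z)\qquad(x\in L_{j,\xi}).\tag{7}$$

In particular $\mathcal A(e_{j,\xi})D=G$. If $G\omega=0$ for some $\omega\in\mathbb F^{n_j}$, then $D\omega\in\ker\mathcal A(e_{j,\xi})$. By (5) and (7), $G\sigma_j(z)\omega=0$ for every $z$. Thus $\ker G$ is admissible, and $\operatorname{rank}G\ge d_{\mathbb F}(\sigma_j)$.

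Finally, $Z_j$ contains $v(\xi)$ and the columns of $D$. The matrix $\mathcal A(e_{j,\xi})$ annihilates the former and sends the latter to the columns of $G$. Hence $\dim Z_j\ge1+\operatorname{rank}G$. ∎

*Proof of Proposition 5.* Necessity follows from Lemmas 2(i), 6(iv) and 7.

For sufficiency we place blocks along diagonals, so it is enough to rewrite one block $\phi$ as an LMI of size $1+d_{\mathbb F}(\sigma)$ over $\mathbb F$. Let $W$ be the orthogonal complement of an admissible subspace of least codimension, and let $P$ be the orthogonal projection onto $W$.

Both $P$ and its entrywise real part $R$ commute with every $\sigma(z)$. Also $R\succ0$, since $u^\top Ru=|Pu|^2>0$ for real $u\neq0$. Put $\iota=PR^{-1/2}$. For real $u$ we have $(\iota u)^*\sigma(z)(\iota u)=u^\top\sigma(z)u$, and likewise for $\sigma(z)^{-1}$ when it exists. By Schur complements,

$$\begin{pmatrix}t&(\iota u)^*\\ \iota u&\sigma(z)|_W\end{pmatrix}\succ0\quad\Longleftrightarrow\quad\phi(x)\succ0.$$

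Both conditions hold at $e$. Taking closures, the two semidefinite conditions agree as well. ∎

## 4. The projected cone

### 4.1. Homogeneous targets

The dual of a homogeneous cone is homogeneous. By a theorem of Ishi [16] (see also [14]), every homogeneous cone is linearly isomorphic to the cone of positive semidefinite symmetric block matrices $X=(X_{ab})$ with

$$X_{aa}\in\mathbb RI_{\nu_a},\qquad X_{ab}\in V_{ab}\quad(b<a).\tag{8}$$

Here the subspaces $V_{ab}\subset\mathbb R^{\nu_a\times\nu_b}$ satisfy $BB^\top\in\mathbb RI$ for all $B\in V_{ab}$, and

$$V_{ab}V_{bc}\subset V_{ac},\qquad V_{ac}V_{bc}^\top\subset V_{ab}\qquad(c<b<a).$$

Call an index $a$ *terminal* if $V_{a'a}=0$ for all $a'>a$, and put $m_a=1+\sum_{b<a}\dim V_{ab}$.

**Theorem 8.** *Let $\mathcal C$ be homogeneous, with $\mathcal C^*$ written as in (8). Then $\mathcal C$ is an image of the cone (1) if and only if the numbers $m_a$, for $a$ terminal, can be packed into bins of capacities $p_1,\dots,p_l$ and $m$ further bins of capacity $1$.*

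*In particular, the smallest real LMI describing $\mathcal C^*$ has size $\sum_{a\text{ terminal}}m_a$.*

*Proof.* By Lemma 2(ii) and Proposition 5, it suffices to show that $\mathcal C^*$ is bordered, with one block of size $m_a$ for each terminal $a$.

Let $U_a=\bigoplus_{b<a}V_{ab}$, viewed as a space of block rows. Let $u_a\in U_a$ be the part of block row $a$ of $X$ to the left of the diagonal. Let $X'$ be the principal submatrix formed by the first $a-1$ blocks. The inclusions above give $U_aX'\subset U_a$.

For a block row $v=(\omega,\tau I,0)$ with $\omega\in U_a$ and $\tau\in\mathbb R$, polarization of $BB^\top\in\mathbb RI$ then shows that $vXv^\top$ is a multiple of the identity. That multiple is a quadratic form $\phi_a(X)$ on $\mathbb R\oplus U_a$. In coordinates where $\phi_a(I)=I$, its first row consists of the scalar $X_{aa}$ and the vector $u_a$.

If $X\succ0$, then every $\phi_a(X)\succ0$. The converse follows by induction on $a$. Indeed, if $X'\succ0$, then $u_aX'^{-1}\in U_a$, and the next Schur complement is $vXv^\top$ with $v=(-u_aX'^{-1},I,0)$.

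Suppose that $V_{ab}\ne0$, and choose $B\in V_{ab}$ with $BB^\top=I$. The map $v\mapsto Bv$ sends the block rows used for $b$ to block rows used for $a$, and it preserves the value of the form. Taking $X=I$ shows that it is injective. So $\phi_a(X)\succ0$ implies $\phi_b(X)\succ0$, and only the terminal indices are needed.

Finally, let $a$ be terminal. Every block row used for another index has a zero in position $a$. Hence $X_{aa}$ and $u_a$ occur only in the first row and column of $\phi_a$. Taking closures, we conclude that $\mathcal C^*$ is bordered. ∎

### 4.2. Symmetric targets

Write a Hermitian matrix as $x=\begin{pmatrix}t&u^*\\u&z\end{pmatrix}$. For $v=(1,\xi)$ with $\xi\in\mathbb D^{q-1}\cong\mathbb R^{\beta(q-1)}$, we have

$$\langle x,vv^*\rangle=t+2\xi^\top u+\xi^\top\sigma(z)\xi,\qquad\text{where }\ \xi^\top\sigma(z)\xi=\langle z,\xi\xi^*\rangle.\tag{9}$$

By self-duality and density, $x\in\mathcal H^q_\beta$ if and only if (9) is non-negative for every $\xi$. So each symmetric cone is bordered, with one block per simple factor and with $e=I$.

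**Lemma 9.** *If $\mathbb F$ has real dimension $\alpha$, then the map $\sigma$ in (9) satisfies $1+d_{\mathbb F}(\sigma)=w_\alpha(q,\beta)$.*

*Proof.* The diagonal matrix units $z$ give the projections onto the $q-1$ coordinates of $\xi$. An admissible subspace therefore splits as a direct sum of $q-1$ subspaces of $\mathbb F^\beta$, none containing a non-zero real vector. The space $\mathbb R^\beta$ injects into each of the quotients. Hence $d_{\mathbb F}\ge(q-1)\lceil\beta/\alpha\rceil$.

For an upper bound $d$, it suffices to embed $\mathbb D^{q-1}$ real-linearly into $\mathbb F^d$ so that each $\sigma(z)$ extends to an $\mathbb F$-linear map. The kernel of the embedding, regarded as a matrix over $\mathbb F$, is then admissible.

For $q=2$ the matrix $\sigma(z)$ is scalar, so any embedding into $\mathbb F^{\lceil\beta/\alpha\rceil}$ works. For $q\ge3$ and associative $\mathbb D$, the map $\sigma(z)$ is left multiplication by $z$. We then use $\mathbb E^{q-1}$, where $\mathbb E$ is the larger of $\mathbb D$ and $\mathbb F$. In both cases the lower bound is attained.

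For the exceptional cone, take $z$ with zero diagonal and off-diagonal entry $c$. By (4), $\sigma(z)^2=|c|^2I_{16}$. These matrices represent the real Clifford algebra on eight generators, which is the simple algebra $\mathbb R^{16\times16}$. They therefore generate all real $16\times16$ matrices. The only invariant $\mathbb F$-subspaces are $0$ and $\mathbb F^{16}$, so $d_{\mathbb F}=16$. ∎

We can now prove the classification.

**Theorem 10.** *Let $\mathcal K=\prod_i\mathcal H^{p_i}_{\alpha_i}$ and $\mathcal C=\prod_j\mathcal H^{q_j}_{\beta_j}$ be symmetric cones. The following are equivalent.*

*(a) $\mathcal C$ is an image of $\mathcal K$.*

*(b) $\mathcal C$ is a section of $\mathcal K$.*

*(c) There is an assignment $j\mapsto i(j)$ with $\sum_{j:\,i(j)=i}w_{\alpha_i}(q_j,\beta_j)\le p_i$ for all $i$.*

*Proof.* Lemma 2(ii) shows that (a) and (b) are equivalent.

*(c) implies (b).* By placing blocks along diagonals, it suffices to show that a simple cone of weight $w\le p_i$ is a section of $\mathcal H^w_{\alpha_i}$. For $\alpha_i\in\{1,2,4\}$ this is Proposition 5 with Lemma 9.

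Otherwise $w\le3$, and the case $w=1$ is trivial. If $w=q\ge2$, then $\beta\le\alpha_i$ and we use the inclusion of matrix spaces. The remaining case is $w=3$, $q=2$, $\alpha_i=8$ and $\beta\le16$. There we restrict the description (9) of $\mathcal H^3_8$ to scalar $z$ and to $u$ in a subspace of dimension $\beta$.

*(b) implies (c).* Normalize by Lemma 2(i), which can only lower the ranks $p_i$, and take the assignment from Lemma 6(iv). Lemmas 7 and 9 give the inequality for every factor with $\alpha_i\in\{1,2,4\}$.

Consider any other factor $\mathcal H^p_\alpha$, so that $p\le3$, and write $\mathcal A=\mathcal A_i$. Let $i(j)=i$. Since $\mathcal A(e_{j,\xi})$ is singular, it is orthogonal to some primitive idempotent $c$. By Lemma 6(i) and $\mathcal A(I)=I$, we have $\mathcal A^\top c=vv^*/|v|^2$ in factor $j$, where $v=(1,\xi)$. By density and compactness, every primitive idempotent $f$ of factor $j$ equals $\mathcal A^\top c$ for some primitive idempotent $c$. Call such a $c$ a preimage of $f$.

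Let $f,f'$ be orthogonal primitive idempotents of $\mathcal C$, with preimages $c,c'$. The eigenvalues of $\mathcal A(f)$ lie in $[0,1]$, while $\langle c,\mathcal A(f)\rangle=1$ and $\langle c',\mathcal A(f)\rangle=0$. So $c$ and $c'$ lie in the faces belonging to the eigenvalues $1$ and $0$. In particular they are orthogonal.

Let $r_j$ be the rank of the smallest face containing all preimages from factor $j$. These faces are mutually orthogonal, so $\sum_jr_j\le p$. Factor $j$ has $q_j$ orthogonal primitive idempotents, so $r_j\ge q_j$. Comparing the dimensions of the manifolds of primitive idempotents gives

$$\alpha(r_j-1)\ge\beta_j(q_j-1).$$

If $q_j\le2$, this says that $r_j\ge w_\alpha(q_j,\beta_j)$. If $q_j\ge3$, then $p=q_j=r_j=3$ and $\alpha=8$, so the weight is $3=r_j$. ∎

## 5. The case of a restricted slack

We now determine which symmetric cones are shadows of (1), treating the orthant as $m$ blocks of size one.

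Fix $\mathcal H^q_\beta$ with $q\ge2$. For $s,t\in\mathbb D$ and $\xi,\eta\in\mathbb D^{q-2}$, let $u=(1,\bar s,\xi)$ and $v=(t,1,\eta)$. Then

$$\langle uu^*,vv^*\rangle=|h|^2,\qquad h=s+t+\xi^*\eta.\tag{10}$$

This is immediate for $q=2$ and for associative $\mathbb D$. For the octonions, the three off-diagonal positions contribute twice $\langle s,t\rangle$, $\langle\bar\xi,t\bar\eta\rangle$ and $\langle\bar s\bar\xi,\bar\eta\rangle$. By (4), the last two equal $\langle t,\bar\xi\eta\rangle$ and $\langle s,\bar\xi\eta\rangle$, as required.

### 5.1. Bounding the contribution of one block

For a division algebra $\mathbb D$ and $\gamma\in\mathbb D$, let $R_\gamma$ be the real $\beta\times\beta$ matrix of the bilinear form $(\xi,\eta)\mapsto\langle\gamma,\bar\xi\eta\rangle$ on $\mathbb D$. By (4), $R_\gamma^\top R_\gamma=|\gamma|^2I$. The next lemma accounts for the exceptional case in (3).

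**Lemma 11.** *Let $a,b,c,d$ be octonions with $a\ne0$ and $d\notin\operatorname{span}_{\mathbb R}(a,b,c)$. Then $\begin{pmatrix}R_a&R_b\\R_c&R_d\end{pmatrix}$ has rank at least $12$.*

*Proof.* The eight-dimensional space $\mathcal R=\{R_a^{-1}R_\gamma\}$ contains $I$ and consists of multiples of orthogonal matrices. By polarization it has a basis $I,J_1,\dots,J_7$ in which the $J_n$ are skew, orthogonal and pairwise anticommuting.

Let $B,C,D\in\mathcal R$ correspond to $b,c,d$. We must show that the Schur complement $D-CB$ has rank at least $4$. Choose the basis so that $B=b_0I+b_1J_1$ and $C=c_0I+c_1J_1+c_2J_2$. Then

$$CB=b_0C+c_0B-(b_0c_0+b_1c_1)I+b_1c_2J_2J_1.$$

Hence $D-CB=D'-b_1c_2J_2J_1$ with $D'\in\mathcal R$, and $D'\ne0$ by the assumption on $d$.

The kernel of this matrix is the fixed space of $O=b_1c_2D'^{-1}J_2J_1$. Since $O$ is a multiple of an orthogonal matrix, it is orthogonal if that space is non-zero.

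We have $\operatorname{tr}(J_2J_1)=0$. Each $J_nJ_2J_1$ anticommutes with any generator other than $J_1,J_2,J_n$, so it is traceless too. Since $D'^{-1}\in\mathcal R$, it follows that $\operatorname{tr}O=0$. A traceless orthogonal $8\times8$ matrix has a fixed space of dimension at most $4$. ∎

**Proposition 12.** *If $\mathcal H^q_\beta$ with $q\ge2$ is a shadow of $\prod_i\mathcal S^{p_i}_+$, then $\sum_i\kappa(p_i)\ge\beta$.*

*Proof.* Take semialgebraic maps $M,N$ from Lemma 3, and put

$$a_i(s,\xi)=M_i(uu^*)^{1/2},\qquad b_i(t,\eta)=N_i(vv^*)^{1/2},\qquad F_i=a_i^\top b_i.$$

By (10),

$$\sum_i\|F_i\|_F^2=|h|^2.\tag{11}$$

Semialgebraic maps are $C^2$ on dense open sets [4]. The manifold $\{h=0\}$ projects submersively onto the $(s,\xi)$-space and onto the $(t,\eta)$-space. It therefore contains a point $(s_0,\xi_0,t_0,\eta_0)$ near which all $a_i$ and $b_i$ are $C^2$. The substitutions

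$$(s,\xi)\mapsto(s_0+s-\xi^*\eta_0,\ \xi_0+\xi),\qquad(t,\eta)\mapsto(t_0+t-\xi_0^*\eta,\ \eta_0+\eta)$$

leave $h$ unchanged. So we may assume that this point is the origin, where all derivatives below are taken.

Let $\Gamma_i$ be the derivative of $F_i$ with respect to $t$. It is a real linear map from $\mathbb D$ to matrices; let $r_i$ be the dimension of its image. By (11), $\sum_i\|\Gamma_i(t)\|_F^2=|t|^2$, so $\sum_ir_i\ge\beta$. It remains to show that $r_i\le\kappa(p_i)$. We drop the index $i$ and assume that $r\ge1$.

By (11), $F$ vanishes when $t=-s-\xi^*\eta$. Differentiating this identity gives

$$F=0,\qquad\partial_\xi F=\partial_\eta F=0,\qquad\partial_sF=\Gamma,\qquad\partial_\xi\partial_\eta F\,[\xi,\eta]=\Gamma(\xi^*\eta).$$

Place $a$ and its partial derivatives side by side, and do the same for $b$. Both resulting matrices have $p$ rows, and

$$\begin{pmatrix}a&\partial_\xi a&\partial_sa\end{pmatrix}^\top\begin{pmatrix}b&\partial_\eta b&\partial_tb\end{pmatrix}=\begin{pmatrix}0&0&\Gamma_{\rm row}\\0&I_{q-2}\otimes H&*\\ \Gamma_{\rm col}&*&*\end{pmatrix}.$$

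Here, for an orthonormal basis $(f_\mu)$ of $\mathbb D$, the matrices $\Gamma_{\rm row}$ and $\Gamma_{\rm col}$ list the $\Gamma(f_\mu)$ horizontally and vertically, and $H=(\Gamma(\bar f_\mu f_\nu))_{\mu,\nu}$. The middle row and column are absent if $q=2$. With $k=\operatorname{rank}\Gamma_{\rm row}$ and $k'=\operatorname{rank}\Gamma_{\rm col}$, the triangular shape gives

$$p\ge k+k'+(q-2)\operatorname{rank}H.\tag{12}$$

After constant changes of bases and deletion of zero rows and columns, $\Gamma$ takes values in $\mathbb R^{k\times k'}$. Write its entries as $\Gamma(t)_{nn'}=\langle\gamma_{nn'},t\rangle$. Then $r=\dim\operatorname{span}\{\gamma_{nn'}\}\le kk'$, and we may assume that $\gamma_{11}\ne0$.

For $q\ge3$, reordering rows and columns turns $H$ into the block matrix $(R_{\gamma_{nn'}})$, so $\operatorname{rank}H\ge\beta$. For every $q\geq2$, then, (12) gives $k+k'\le p-\beta(q-2)$. Since $r\le kk'\le\lfloor(k+k')^2/4\rfloor$, this proves the claim unless the cone is exceptional.

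For the exceptional cone there are two cases.

- If $\operatorname{rank}H\ge12$, then (12) gives $r\le\min(8,kk')\le k+k'+3\le p-9$.
- If $\operatorname{rank}H<12$, then Lemma 11 puts each $\gamma_{nn'}$ in the span of $\gamma_{11},\gamma_{1n'},\gamma_{n1}$. Hence $r\le k+k'-1\le p-9$. ∎

### 5.2. The classification

**Theorem 13.** *(i) A simple cone $\mathcal H^q_\beta$ with $q\ge2$ is a shadow of $\prod_i\mathcal S^{p_i}_+$ if and only if $\sum_i\kappa(p_i)\ge\beta$. The half-line is a shadow if and only if some $p_i\ge1$.*

*(ii) A product $\prod_j\mathcal C_j$ is a shadow of $\prod_i\mathcal S^{p_i}_+$ if and only if there are integers $p_{ij}\ge0$ with $\sum_jp_{ij}=p_i$ such that each $\mathcal C_j$ is a shadow of $\prod_i\mathcal S^{p_{ij}}_+$.*

*Proof.* (i) The half-line is trivial, and necessity is Proposition 12. For sufficiency, by Lemma 3 it is enough to factorize (10).

Suppose that a linear map $\Gamma:\mathbb D\to\mathbb R^{k\times k'}$ satisfies $\Gamma(\xi^*\eta)=a'(\xi)^\top b'(\eta)$, where $a'$ and $b'$ have $\beta(q-2)$ rows. Put

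$$a=\begin{pmatrix}I_k\\ \Gamma(s)^\top\\a'(\xi)\end{pmatrix},\qquad b=\begin{pmatrix}\Gamma(t)\\I_{k'}\\b'(\eta)\end{pmatrix}.$$

Then $a^\top b=\Gamma(h)$, so $\langle aa^\top,bb^\top\rangle=\|\Gamma(h)\|_F^2$. This uses one block of size $k+k'+\beta(q-2)$.

First let $\mathbb D=\mathbb H$, $q\ge3$, and suppose that some $p_i\ge4q-4$. Take $\Gamma(h)=(\operatorname{Re}\bar\mu h\nu)$, with $\mu\in\{1,\mathbf i\}$ and $\nu\in\{1,\mathbf j\}$. This map is an isometry, and $\Gamma(\xi^*\eta)_{\mu\nu}=\langle\xi\mu,\eta\nu\rangle$. So that block alone suffices.

In all other cases, split $\mathbb D$ into orthogonal real subspaces $\mathbb D_i$ of dimensions $r_i\le\kappa(p_i)$. Whenever $r_i\geq 1$, we let block $i$ produce the squared norm of the component of $h$ in $\mathbb D_i$.

- If $q=2$, take $k=\lfloor p_i/2\rfloor$ and $k'=\lceil p_i/2\rceil$. Let $\Gamma$ be the projection onto $\mathbb D_i$ followed by an isometric embedding into $\mathbb R^{k\times k'}$.
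- If $q\ge3$, take $k=1$, $k'=r_i$ and $\Gamma(h)=(\langle\gamma_n,h\rangle)_n$, where $(\gamma_n)$ is an orthonormal basis of $\mathbb D_i$. By (4), $\langle\gamma_n,\xi^*\eta\rangle=\langle\xi,\eta\bar\gamma_n\rangle$, which has the required form. The size is $1+r_i+\beta(q-2)$. For the exceptional cone this is at most $p_i$ by the definition of $\kappa$. Otherwise $r_i\in\{1,2\}$, and it again follows from $r_i\le\kappa(p_i)$.

Summing over $i$ gives $|h|^2$.

(ii) Sufficiency follows by using block diagonal matrices. Necessity is the usual additivity argument for psd rank [11, 18], and by induction two factors suffice.

Take $M,N$ from Lemma 3. Let $E_i$ be the sum of the ranges of $M_i(x)$ over $x\in\mathcal C_1\times\{0\}$. For $y\in\{0\}\times\mathcal C_2^*$ we have $\langle x,y\rangle=0$, so the range of $N_i(y)$ lies in $E_i^\perp$. Compressing to the spaces $E_i$ gives a factorization for $\mathcal C_1$. Compressing to the spaces $E_i^\perp$ gives one for $\mathcal C_2$. ∎

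### 5.3. Interpretation of the results

Table 2 lists the resulting sizes for real blocks. The middle numerical column is the semidefinite extension complexity, which is additive over factors by Theorem 13(ii).

| Target cone | Least $p$ for an image of $\mathcal S^p_+$ | Least $p$ for a shadow of $\mathcal S^p_+$ | Least $p$ for a shadow of some $(\mathcal S^p_+)^l$ |
|---|---|---|---|
| second-order, dimension $n\ge3$ | $n-1$ | $\lceil2\sqrt{n-2}\,\rceil$ | $2$ |
| real $q\times q$ | $q$ | $q$ | $q$ |
| complex $q\times q$ | $2q-1$ | $2q-1$ | $2q-2$ |
| quaternionic $q\times q$ | $4q-3$ | $4q-4$ | $4q-6$ |
| exceptional | $17$ | $17$ | $10$ |

*Table 2: Exact sizes, for $q\ge2$.*

A block can therefore change its type under projection. For example, let $g_0,\dots,g_\beta$ be independent standard Gaussian vectors in $\mathbb R^p$, with $\beta<p$. Composing $M\mapsto TMT^\top$ with the adjoint of the LMI given by (9), we get the map

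$$M\mapsto\Big(g_0^\top Mg_0,\ \ (g_n^\top Mg_0)_{n=1}^\beta,\ \ \sum_{n=1}^\beta g_n^\top Mg_n\Big).$$

It almost surely sends $\mathcal S^p_+$ onto the second-order cone of dimension $\beta+2$.

On the other hand, blocks cannot be merged in an image. However many blocks of size at most $p$ there are, every simple factor of a symmetric image satisfies $1+\beta(q-1)\le p$. A method that aggregates small blocks into a larger one must map into the new cone without filling it. This already happens for the orthant in [22], since a matrix with positive entries and $k\geq2$ rows does not map $\mathbb R^m_+$ onto $\mathbb R^k_+$. The inclusion is enough for the projected problem to be a relaxation.

Theorem 13 also has a consequence for finite matrices. The real or complex *psd rank* of a non-negative matrix $P$ is the least size of real or complex positive semidefinite matrices with $P_{ab}=\langle M_a,N_b\rangle$. Lee, Wei and de Wolf [18] showed that the ratio of the two ranks can approach $\sqrt2$.

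**Corollary 14.** *For $q\ge2$, the largest real psd rank of a matrix of complex psd rank $q$ is $2q-1$.*

*Proof.* For the upper bound, compose a complex factorization with the maps that Lemma 3 provides for $\mathcal H^q_2$ as a shadow of $\mathcal S^{2q-1}_+$.

For the lower bound, let $v_1,v_2,\dots$ be dense in the unit sphere of $\mathbb C^q$, and let $P_n=(|v_a^*v_b|^2)_{a,b\le n}$. These matrices have complex psd rank at most $q$. Suppose that they all have real factorizations of size $p=2q-2$.

By [5], a matrix with entries in $[0,1]$ that has a real factorization of size $p$ has one whose factors have spectral norm at most $\sqrt p$. A diagonal argument then gives a factorization of size $p$ for the whole sequence. By Lemma 3, $\mathcal H^q_2$ is a shadow of $\mathcal S^{2q-2}_+$, contradicting Theorem 13.

So some $P_n$ has real psd rank $2q-1$. By the upper bound, its complex psd rank is exactly $q$. ∎

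## 6. Conclusion and future works

We have determined which symmetric cones are linear images of a given symmetric cone. For products of real semidefinite cones, we have also determined all homogeneous images and all symmetric shadows. Images follow a packing rule, whereas in a shadow several blocks can share the $\beta$ real coordinates of an off-diagonal entry.

These results say which projected problems exist, and they give no bound on the optimal value of those problems. It would be useful to know when the random second-order projection of Section 5.3 gives a better bound than a semidefinite projection of equal cost. We have also left open the version of Theorem 13 with complex or quaternionic blocks, and its extension to homogeneous targets.
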